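\documentclass[11pt,a4paper]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,braket,hyperref}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\cE}{\mathcal E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cC}{\mathcal C}
\newcommand{\cS}{\mathcal S}
\newcommand{\C}{\mathbb C}
\newcommand{\bfS}{\mathbf S}
\newcommand{\sR}{\mathsf R}
\newcommand{\sB}{\mathsf B}
\newcommand{\sE}{\mathsf E}
\newcommand{\sF}{\mathsf F}
\newcommand{\eps}{\varepsilon}
\newcommand{\dg}{\dagger}
\newcommand{\proj}[1]{\ket{#1}\!\bra{#1}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}

\begin{document}
\title{How Much Data Entanglement Can Keep Private:\\ The Capacity of Quantum Local Differential Privacy}
\author{Claude}
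\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wang, Sadeghi and Shi showed that restricting two parties to entangled inputs can improve the quantum local differential privacy (QLDP) of a product mechanism against local measurements. We determine how much quantum data this effect can protect. For every finite-dimensional channel $\cE$ and every fixed $\eps>0$, the largest subspace on which $\cE^{\otimes n}$ is $\eps$-QLDP against local measurements has dimension $\Theta(\kappa^n)$. Here $\log\kappa$ is a single-letter quantity: the minimum output min-entropy of the Petz recovery map of $\cE$, maximized over the prior. Below the rate $\log\kappa$ the leakage can be made exponentially small in $n$, and above it the leakage is at least linear. For every qubit channel with finite nonzero leakage we obtain the sharp asymptotics $(e^\eps-1+o(1))\kappa^n$, express $\kappa$ through the projective diameter of the channel, and find the whole leakage--rate curve, which has two phase transitions. At rates that are also below the coherent information, a joint decoder recovers the private data with exponentially small error. With general encoders, privacy costs at most half of the quantum capacity of any channel. For Hadamard channels it costs exactly half, and we determine the full trade-off between rate and leakage.
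\end{abstract}

\section{Introduction}

Differential privacy~\cite{DMNS} limits how strongly the output of a randomized mechanism may depend on its input. In the local model~\cite{KLNRS}, the limit applies to every pair of admissible inputs. For quantum data the mechanism is a channel, and the adversary learns about the input by measuring the output~\cite{ZY,AR,HRF,Guan}. The guarantee then depends both on the admissible states and on the available measurements.

\begin{definition}[Quantum Local Differential Privacy]\label{def:qldp}
A channel $\cE$ is \emph{$\eps$-QLDP on a domain $D$} against a class of measurements if
\[
\Tr[M\cE(\rho)]\le e^\eps\,\Tr[M\cE(\rho')]
\]
for all $\rho,\rho'\in D$ and every POVM element $M$ of a measurement in the class. The least such $\eps$ is the \emph{leakage}.
\end{definition}

\subsection{Motivation: Differential Privacy vs Quantum Coding}

Suppose that each of $n$ parties applies a mechanism $\cE$ with leakage $\eps_0$, and that the adversary measures the outputs locally. On unrestricted inputs the leakage is $n\eps_0$. For $n=2$, Wang, Sadeghi and Shi~\cite{WSS} showed that a promise of enough entanglement can lower this value, and can even make an infinite leakage finite. They proposed entanglement as a resource for privacy, and raised the problem of designing communication protocols that use it.

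A protocol for quantum data must accept superpositions, so its natural domain is a subspace, that is, a quantum code. This leads to three questions. How large can a code be if the given local noise is to be private on all of its states? How small can the leakage become? Is the data still recoverable after the noise?

The answers are governed by one number. For an output vector $\phi$, put $K_\phi=\cE^\dg(\proj\phi)$, and define
\begin{equation}\label{eq:kappa}
\kappa(\cE)=\max_{\sigma}\ \min_{\phi:\,\Tr\sigma K_\phi>0}\ \frac{\Tr\sigma K_\phi}{\|\sigma^{1/2}K_\phi\sigma^{1/2}\|},
\end{equation}
where $\sigma$ ranges over the states of \emph{one} party and $\|\cdot\|$ is the operator norm. Logarithms are natural, and a code of dimension $e^{nR}$ has rate $R$.

\begin{theorem}[Informal]\label{thm:informal}
Let $\cE$ be any finite-dimensional channel. Let $D_n(\eps)$ be the largest dimension of a code on which $\cE^{\otimes n}$ is $\eps$-QLDP against local measurements.
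\begin{itemize}
\item[(i)] \emph{(Capacity).} For every fixed $\eps>0$, $D_n(\eps)=\Theta(\kappa^n)$. At every rate $R<\log\kappa$ there are codes with leakage $e^{-\Omega(n)}$. Every code of rate $R>\log\kappa$ has leakage at least $n(R-\log\kappa)$.
\item[(ii)] \emph{(Qubit mechanisms).} For every qubit channel with $0<\eps_0<\infty$,
\[
D_n(\eps)=(e^\eps-1+o(1))\,\kappa^n .
\]
The optimal leakage per party is an explicit function of $R$ with three phases.
\item[(iii)] \emph{(Utility).} If $R$ is below both $\log\kappa$ and the coherent information of an optimal $\sigma$, the private codes can also be decoded jointly with exponentially small error. With general encoders, every rate below half the quantum capacity is both private and decodable. The factor one half is optimal for all Hadamard channels.
\end{itemize}
\end{theorem}

For example, arbitrarily weak depolarizing noise has $\kappa>1$ and positive coherent information. Encoding at a constant rate then turns the leakage $n\eps_0$ into $e^{-\Omega(n)}$, while a joint decoder removes the noise. The encoder is an isometry, and it uses no key and no private randomness. Entanglement is responsible: every state in such a code has geometric entanglement $\Omega(n)$ (Proposition~\ref{prop:ent}). A mechanism with classical outputs cannot behave in this way, because its decoder would itself be a local adversary.

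One might expect the capacity to require a regularization, since the code is an arbitrary entangled subspace. It does not. The optimization~\eqref{eq:kappa} has a dual certificate consisting of a single operator inequality, and that inequality survives tensor products.

\subsection{Related Work}

QLDP was formulated in~\cite{HRF}, and Guan~\cite{Guan} expressed the leakage through the extreme eigenvalues of $K_\phi$. Restricted domains and measurements are part of the quantum pufferfish framework~\cite{NGW}. Composition is studied in~\cite{Guan,AN,GQ}. On unrestricted inputs and against all measurements, privacy limits utility~\cite{Guan,NBL}, and sufficiently private channels are entanglement breaking~\cite{BNL}. The closest work is~\cite{WSS}, whose mechanisms and adversary we adopt. It treats two parties and bounds the leakage on the set of pure states whose entanglement entropy exceeds a given level. We treat any number of parties, optimize over linear domains, and obtain matching bounds.

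Concealing recoverable information from local measurements is known as quantum data hiding~\cite{TDL,DHT}. For noiseless systems, Hayden, Leung, Shor and Winter~\cite{HLSW} hid one qubit per two physical qubits with a randomized encoder, and their security estimate is already multiplicative. A multiparty version is in~\cite{HLS}. The relation between hiding qubits and hiding bits in~\cite{DHT} points to the same ratio. Lupo, Wilde and Lloyd~\cite{LWL} studied the hiding of classical bits over noisy channels with trace-distance security. They gave a regularized upper bound on the rate, and a lower bound for channels that preserve the maximally mixed state. To our knowledge, no earlier work identifies~\eqref{eq:kappa} or determines the size of private codes for a general channel.

Our random codes use the concentration and net method of~\cite{HLSW,Aubrun}, and our decoding argument follows the Gaussian codes of~\cite{HSW}. For a binary symmetric channel, the threshold $-\log(1-p)$ has a classical counterpart in resolvability and code smoothing of R\'enyi order infinity~\cite{YT,PB}. The sharp qubit converse uses a positivity argument in the spirit of the Welch bound~\cite{Welch}.

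\subsection{Paper Organization}

Section~\ref{sec:problem} sets up the model. Section~\ref{sec:main} states Theorems~\ref{thm:converse}--\ref{thm:utility}, which together give Theorem~\ref{thm:informal}. Section~\ref{sec:examples} contains examples, and Section~\ref{sec:con} concludes. The proofs are in the appendices.

\section{Problem Definition}\label{sec:problem}

\subsection{Product Quantum Channels on Entangled Codes}

Party $i$ applies a channel $\cE_i$ with input space $\C^{d_i}$ and output space $\C^{b_i}$. The joint mechanism is $\cE_1\otimes\cdots\otimes\cE_n$. A \emph{code} is a nonzero subspace $\cC\subseteq\bigotimes_i\C^{d_i}$, and its domain consists of all states supported on $\cC$.

More generally, an \emph{encoder} is a channel $\cN$ from $\C^k$ to the joint input, and its domain is its set of output states. A code is the case $\cN(\rho)=U\rho U^\dg$ with $U$ an isometry. General encoders are needed only in Section~\ref{sec:utility}.

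\subsection{Local Measurement Adversaries and the Optimal Leakage}

As in~\cite{WSS}, the adversary measures each output separately and combines the outcomes. We write $\eps(\cC)$ or $\eps(\cN)$ for the resulting leakage. For a product vector $\phi=\phi_1\otimes\cdots\otimes\phi_n$, let
\[
K_\phi=\bigotimes_i\cE_i^\dg(\proj{\phi_i}).
\]
For $A\succeq0$, let $\cond A=\lambda_{\max}(A)/\lambda_{\min}(A)$, with $\cond 0=1$. Then
\begin{equation}\label{eq:leak}
\eps(\cN)=\sup_{\phi\ \mathrm{product}}\log\cond\cN^\dg(K_\phi).
\end{equation}
The argument is that of~\cite{Guan,WSS}. Every product projector is an outcome of a local measurement, and every separable POVM element is a nonnegative combination of product projectors. In particular, all our results hold unchanged against adaptive LOCC adversaries and against separable measurements.

When every party uses the same $\cE$, with input dimension $d$, we set
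\[
\eps_n^*(k)=\inf\{\eps(\cC):\dim\cC=k\},\qquad D_n(\eps)=\max\{\dim\cC:\eps(\cC)\le\eps\}.
\]
The function $\eps_n^*$ is nondecreasing. Its last value is $\eps_n^*(d^n)=n\eps_0$, where $\eps_0=\eps_1^*(d)$. The \emph{privacy capacity} of $\cE$ is the supremum of the rates $R$ for which $\eps_n^*(\lceil e^{nR}\rceil)\to0$. In asymptotic statements the channel and the rates are fixed.

\subsection{The System Setup: Rationale for Linear Domains}

The leakage can always be lowered by shrinking the domain, and it vanishes on a single state. A privacy gain should therefore be weighed against the amount of data the domain carries. For a code, this amount is its dimension.

The setting describes a source that distributes encoded data to $n$ noisy quantum memories. Operators who measure their own memories and exchange classical messages should learn almost nothing. A receiver who collects all the memories should recover the data. The restriction on the adversary cannot be dropped if both goals are to be met.

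\section{Main Results}\label{sec:main}

We first bound the leakage of every code, and then show that random codes attain the resulting threshold. After that we study rates above the threshold, solve the qubit case, and turn to decoding.

\subsection{Posterior States and a Single-Letter Converse}

Call a state $\sigma$ of one party a \emph{prior}. Its \emph{posteriors} are the states
\[
\tau_\phi=\frac{\sigma^{1/2}K_\phi\sigma^{1/2}}{\Tr\sigma K_\phi},\qquad \Tr\sigma K_\phi>0 .
\]
They are exactly the images of the pure states on the support of $\cE(\sigma)$ under the Petz recovery channel
\begin{equation}\label{eq:petz}
\mathcal P_\sigma(X)=\sigma^{1/2}\,\cE^\dg\bigl(\cE(\sigma)^{-1/2}X\cE(\sigma)^{-1/2}\bigr)\,\sigma^{1/2}.
\end{equation}
Indeed, $\tau_\phi$ depends only on the projection of $\phi$ onto that support, and $\tau_\phi=\mathcal P_\sigma(\proj\chi)$ for the unit vector $\chi\propto\cE(\sigma)^{1/2}\phi$. Hence the posteriors form a compact set.

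For $t\ge1$ and $X\succeq0$, let $\|X\|_{1/t}=(\Tr X^{1/t})^t$, and define
\[
\kappa_t(\sigma)=\min_\phi\frac{\|\tau_\phi\|_{1/t}}{\|\tau_\phi\|},\qquad \kappa_t(\cE)=\max_\sigma\kappa_t(\sigma).
\]
We omit the subscript when $t=1$, in agreement with~\eqref{eq:kappa}. The inequality $\kappa_t(\sigma)\ge\lambda$ is equivalent to
\begin{equation}\label{eq:level}
\|K_\phi^{1/2}\sigma K_\phi^{1/2}\|_{1/t}\ge\lambda\,\|K_\phi^{1/2}\sigma K_\phi^{1/2}\|\quad\text{for all }\phi .
\end{equation}
This condition is closed in $(\sigma,\lambda)$, so the maximum over priors is attained. It is also convex in $\sigma$, by Lemma~\ref{lem:var}.

\begin{theorem}[Single-Letter Converse]\label{thm:converse}
For all channels $\cE_1,\dots,\cE_n$, every code $\cC$ of dimension $k$, and every $t\ge1$,
\[
\eps(\cC)\ \ge\ t\log k-\sum_{i=1}^n\log\kappa_t(\cE_i).
\]
\end{theorem}

The proof is in Appendix~\ref{app:converse}. It shows that entangled priors do no better than product priors against product outcomes.

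\subsection{The Privacy Capacity}

\begin{theorem}[Privacy Capacity]\label{thm:capacity}
Let $L=2\log(9n)\sum_ib_i$.
\begin{itemize}
\item[(i)] \emph{(Private codes).} Let $\sigma_1,\dots,\sigma_n$ be priors and $\Gamma=\prod_i\kappa(\sigma_i)$. There is a code of dimension $k$ with
\[
\eps(\cC)\le120\sqrt{(k+L)/\Gamma},
\]
provided that the right-hand side is at most $1$.
\item[(ii)] \emph{(Optimal dimension).} For every channel $\cE$, with $\kappa=\kappa(\cE)$, and all $n\ge1$ and $\eps>0$,
\[
\Bigl(\frac{\min\{\eps,1\}}{120}\Bigr)^2\kappa^n-L-1\ \le\ D_n(\eps)\ \le\ e^\eps\kappa^n .
\]
The privacy capacity of $\cE$ equals $\log\kappa$.
\item[(iii)] \emph{(Dichotomy).} We have $\kappa>1$ if and only if there is a nonzero subspace of $\C^d$ to which no $K_\phi$ has a compression of rank one. If $\kappa=1$, then for every $n$, every code of dimension at least two has infinite leakage.
\end{itemize}
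\end{theorem}

The proof is in Appendix~\ref{app:capacity}. Part (iii) decides which non-private mechanisms can be made private by coding. Either not even one qubit can be given finite leakage, or linearly many qubits can be given exponentially small leakage. The uniform prior shows that $\kappa\ge1+(d-1)e^{-\eps_0}$, so every mechanism with $d\ge2$ and finite $\eps_0$ is of the second kind.

\subsection{Bounding the Leakage above Capacity}

Let $\bfS$ denote the von Neumann entropy. For a prior $\sigma$, put
\[
s_\sigma=\min_\phi\bfS(\tau_\phi),\qquad \ell_\sigma(R)=\max\Bigl\{0,\ \sup_{t\ge1}\bigl(tR-\log\kappa_t(\sigma)\bigr)\Bigr\}.
\]

\begin{theorem}[Leakage above Capacity]\label{thm:above}
Let $\cE$ be any channel and $\sigma$ any prior.
\begin{itemize}
\item[(i)] If $0\le R<s_\sigma$, then uniformly in $k\le e^{nR}$,
\[
\eps_n^*(k)\le\log\bigl(1+k/\kappa(\sigma)^n\bigr)+o(1).
\]
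\item[(ii)] If $R\ge0$ and $\ell_\sigma(R')<\infty$ for some $R'>R$, then
\[
\limsup_{n\to\infty}\tfrac1n\,\eps_n^*(\lceil e^{nR}\rceil)\le\ell_\sigma(R).
\]
\item[(iii)] If in addition $\sigma$ maximizes $\kappa_t$ for every $t\ge1$, the limit in (ii) exists and equals $\ell_\sigma(R)$. Such a prior exists whenever $d=2$. The prior $I/d$ is one whenever $\cE$ is covariant under a compact group acting irreducibly on the input.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:above}. For an optimal prior, part (i) and Theorem~\ref{thm:converse} determine $\eps_n^*(k)$ in that range to within $\log2+o(1)$, for every channel.

\subsection{The Geometry of Qubit Mechanisms}

Let $\cE$ have qubit input and output, with $0<\eps_0<\infty$. Then every $K_\phi$ is positive definite, and these operators have finite diameter in Hilbert's projective metric~\cite{RKW}:
\[
\Delta=\max_{\phi,\phi'}\ \log\cond\bigl(K_{\phi'}^{-1/2}K_\phi K_{\phi'}^{-1/2}\bigr).
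\]
Put $p=1/(1+e^{\Delta/2})$. Let $h$ be the binary entropy, and let $h^{-1}$ take values in $[0,\frac12]$.

\begin{theorem}[Phase Transitions of Qubit Mechanisms]\label{thm:qubit}
For every such channel, $\kappa=1+e^{-\Delta/2}=1/(1-p)$. If $\cE$ is unital, then $\Delta=2\eps_0$.
\begin{itemize}
\item[(i)] \emph{(Critical window).} For $R<h(p)$, uniformly in $k\le e^{nR}$,
\[
\eps_n^*(k)=\log(1+k/\kappa^n)+o(1).
\]
In particular, $D_n(\eps)/\kappa^n\to e^\eps-1$ for every $\eps>0$.
\item[(ii)] \emph{(Leakage--rate curve).} For $0\le R<\log2$,
\[
\lim_{n\to\infty}\frac{\eps_n^*(\lceil e^{nR}\rceil)}n=
\begin{cases}
0,&R\le\log\kappa,\\
R-\log\kappa,&\log\kappa\le R\le h(p),\\
\frac\Delta2\,h^{-1}(R),&h(p)\le R<\log2 .
\end{cases}
\]
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:qubit}. The two transitions occur at the min-entropy and at the von Neumann entropy of the sharpest posterior. Past the first, some state of a random code makes a given outcome exponentially more likely than average. Past the second, another code state makes it exponentially less likely.

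\subsection{Recovering the Private Data}\label{sec:utility}

A \emph{protocol} consists of an encoder and a decoding channel that acts jointly on all outputs. Its \emph{error} is one minus the fidelity with which it transmits half of a maximally entangled state of rank $k$. Let $Q(\cE,\ell)$ be the supremum of the rates of protocols with vanishing error and $\limsup_n\eps(\cN)/n\le\ell$.

Write $I_c(\sigma,\cE)=\bfS(\cE(\sigma))-\bfS(\cE^c(\sigma))$ for the coherent information, where $\cE^c$ is a complementary channel. Without a privacy constraint, the optimal rate is the quantum capacity~\cite{Devetak,Wilde},
\begin{equation}\label{eq:LSD}
Q=\sup_m\frac1m\max_\sigma I_c(\sigma,\cE^{\otimes m}).
\end{equation}
A \emph{Hadamard channel} is one whose complementary channel is entanglement breaking. Noiseless and dephasing channels are examples.

\begin{theorem}[Privacy and Quantum Communication]\label{thm:utility}
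Let $\cE$ be any channel and $\sigma$ any prior, and write $I_c=I_c(\sigma,\cE)$.
\begin{itemize}
\item[(i)] For $0<R<\min\{I_c,\log\kappa(\sigma)\}$ there are codes of rate $R$ whose leakage and error are both $e^{-\Omega(n)}$. With general encoders, the same holds for $0<R<\min\{I_c,\frac12(I_c+\log\kappa(\sigma))\}$.
\item[(ii)] For every $\ell\ge0$,
\[
Q(\cE,\ell)\ \ge\ \min\Bigl\{Q,\ \frac{Q+\ell}2\Bigr\},
\]
and every rate below $Q/2$ is achievable with leakage $e^{-\Omega(n)}$. Equality holds for every Hadamard channel.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:utility}. If an optimal prior has $I_c\ge\log\kappa$, then $\log\kappa$ is exactly the optimal rate of codes that are both private and decodable.

The rates in (i) can also be approached with circuits of polynomial size. By~\eqref{eq:leak}, the leakage of a tensor product of encoders is at most the sum of their leakages, even for data entangled across the factors. Apply (i) on disjoint blocks of $\lceil a\log n\rceil$ parties. Each block has polynomial dimension, and the total leakage and error are at most $n^{1-\Omega(a)}$.

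\section{Worked Examples}\label{sec:examples}

\subsection{Qubit Depolarizing Channel}

Let $\cE(\rho)=(1-2p)\rho+pI$ with $0<p<\frac12$. Then $\eps_0=\log\frac{1-p}p$ and $\kappa=1/(1-p)$. The uniform prior is optimal, and its coherent information is $\log2-h(\frac{3p}2)-\frac{3p}2\log3$. At $p=0.1$ this is $0.1524$ bits, while $\log\kappa$ is $0.1520$ bits. By monotonicity, the optimal rate of private and decodable codes is $-\log(1-p)$ for all $p\le0.1$.

Take $p=0.1$ and $n=1000$. Without coding, the leakage is about $2197$. By Theorem~\ref{thm:capacity}, some code of $100$ qubits has leakage below $2\times10^{-6}$. By Theorem~\ref{thm:converse}, every code of $200$ qubits has leakage above $33$.

The next result, proved in Appendix~\ref{app:ent}, shows that such gains require entanglement in every code state.

\begin{proposition}\label{prop:ent}
For this channel, let $\dim\cC\ge e^{nR}$ with $R>0$. Every unit vector $\psi\in\cC$ satisfies
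\[
-\log\max_{\phi\ \mathrm{product}}|\braket{\phi|\psi}|^2\ \ge\ n\,\eps_0\,h^{-1}(R)-\eps(\cC).
\]
\end{proposition}

\subsection{Privatization of Non-Private Mechanisms}

The block-depolarizing channel of~\cite{WSS} acts on $\C^4$ by
\[
\rho\mapsto(1-\beta)\sum_{j=0,1}\Tr(P_j\rho)\frac{P_j}2+\beta\frac I4,
\]
where $P_0,P_1$ are complementary projectors of rank two. It is covariant under the unitaries that preserve or exchange the two blocks, so the uniform prior is optimal. Each $K_\phi$ has trace one, and $\max_\phi\|K_\phi\|=(2-\beta)/4$. Hence $\kappa=4/(2-\beta)$. At $\beta=0$ the mechanism has infinite leakage, yet its privacy capacity is one qubit per party.

Dephasing channels, by contrast, have $\kappa=1$, so no code of dimension at least two makes them private. A general encoder does. For phase flips with probability $q$, Theorem~\ref{thm:utility} gives $Q(\cE,0)=\frac12(\log2-h(q))$.

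\section{Conclusion}\label{sec:con}

For every product mechanism $\cE^{\otimes n}$, we determined up to a constant factor the size of the largest code that is private against local measurements. The answer depends on one single-party quantity. For qubit mechanisms we also found the constant and the full leakage--rate curve. Private codes can correct the same noise that makes them private.

Two questions remain open. For channels with no prior that maximizes all the $\kappa_t$, our bounds on the leakage per party need not agree at high rates. Outside the Hadamard class, we have only bounds on $Q(\cE,\ell)$.

\appendix

\section{Notation Table}

\begin{center}
\begin{tabular}{ll}
\hline
Symbol & Description\\
\hline
$n$, $k$, $R$ & Number of parties, code dimension, rate\\
$K_\phi$ & Input observable of the product outcome $\phi$\\
$\eps(\cC)$, $\eps_n^*(k)$ & Leakage of a code, optimal leakage in dimension $k$\\
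$D_n(\eps)$ & Largest dimension with leakage at most $\eps$\\
$\sigma$, $\tau_\phi$, $\mathcal P_\sigma$ & Prior, posterior, Petz recovery channel\\
$\kappa_t(\sigma)$, $s_\sigma$ & Least norm ratio and least entropy of a posterior\\
$G$ & Matrix of independent standard complex Gaussians, $\mathbb E|G_{ij}|^2=1$\\
\hline
\end{tabular}
\end{center}

A \emph{product posterior} is a tensor product of posteriors of the individual parties.

\section{Technical Lemmas}

The following four facts are standard. We include their short proofs.

\begin{lemma}[Reverse H\"older formula]\label{lem:var}
Let $\mathcal Z_1=\{I\}$, and for $t>1$ let $\mathcal Z_t=\{Z\succ0:\Tr Z^{-1/(t-1)}=1\}$. For $X\succeq0$,
\[
\|X\|_{1/t}=\inf_{Z\in\mathcal Z_t}\Tr XZ .
\]
In particular, $\|\cdot\|_{1/t}$ is concave. A tensor product of elements of $\mathcal Z_t$ lies in $\mathcal Z_t$.
\end{lemma}

\begin{proof}
Let $\alpha=1/t<1$, and work in an eigenbasis of $Z$, with eigenvalues $z_j$. By Jensen's and H\"older's inequalities,
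\[
\Tr X^\alpha\le\sum_jX_{jj}^\alpha\le\Bigl(\sum_jX_{jj}z_j\Bigr)^\alpha\Bigl(\sum_jz_j^{-1/(t-1)}\Bigr)^{1-\alpha}=(\Tr XZ)^\alpha .
\]
The choice $Z\propto(X+\delta I)^{\alpha-1}$ gives $\Tr XZ\le\|X+\delta I\|_{1/t}$, and we let $\delta\to0$. The other claims are immediate.
\end{proof}

\begin{lemma}[Gaussian compression]\label{lem:gauss}
Let $\tau\succeq0$ satisfy $\Tr\tau\le1$ and $\|\tau\|\le\theta$. If $G$ has $k$ columns and $0<x\le1$, then
\[
\Pr\bigl[\|G^\dg\tau G-(\Tr\tau)I\|>2x\bigr]\le2\exp\bigl(5k-x^2/(4\theta)\bigr).
\]
\end{lemma}

\begin{proof}
Fix a unit vector $v$. Then $\bra vG^\dg\tau G\ket v-\Tr\tau=\sum_jp_j(\xi_j-1)$, where the $p_j$ are the eigenvalues of $\tau$ and the $\xi_j$ are independent exponential variables of mean one. We have $-y-\log(1-y)\le y^2$ for $|y|\le\frac12$. So the moment generating function of this sum at $s=\pm x/(2\theta)$ is at most $e^{s^2\theta}$. Hence the sum exceeds $x$ in absolute value with probability at most $2e^{-x^2/(4\theta)}$.

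The unit sphere of $\C^k$ has a $\frac14$-net of size at most $9^{2k}\le e^{5k}$. The norm of a Hermitian matrix is at most twice the largest absolute value of its quadratic form on this net. A union bound finishes the proof.
\end{proof}

\begin{lemma}[Nets of posteriors]\label{lem:net}
Fix the priors and $\delta>0$. There is a set of at most $\prod_i(1+2/\delta)^{2b_i}$ product posteriors with the following property. For each product posterior $\tau$, the set contains $\tau'$ such that every matrix-valued linear map $F$ satisfies
\[
\|F(\tau)-F(\tau')\|\le2n\delta\,\sup_{\tau''}\|F(\tau'')\|,
\]
where the supremum is over product posteriors.
\end{lemma}

\begin{proof}
Take a $\delta$-net of the unit sphere in the support of each $\cE_i(\sigma_i)$, apply~\eqref{eq:petz}, and form all tensor products. If $\|\chi-\chi'\|\le\delta$, then $\proj\chi-\proj{\chi'}$ is $c$ times a difference of two pure states in the same support, with $0\le c\le\delta$. Replace the $n$ factors of $\tau$ one at a time and use the triangle inequality.
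\end{proof}

\begin{lemma}[Normalization]\label{lem:norm}
Let $V$ be an injective linear map into the joint input space, and let $V_\cS$ be its restriction to a nonzero subspace $\cS$. Then
\[
\eps(V\cS)\le\sup_\phi\log\cond(V^\dg K_\phi V)+\log\cond(V_\cS^\dg V_\cS).
\]
\end{lemma}

\begin{proof}
Apply~\eqref{eq:leak} to the isometry $V_\cS(V_\cS^\dg V_\cS)^{-1/2}$. Compression does not increase $\cond$, and $\cond(B^{-1/2}AB^{-1/2})\le\cond A\,\cond B$.
\end{proof}

\section{Proof of Theorem~\ref{thm:converse}}\label{app:converse}

\noindent\textbf{Step 1: A certificate for one party.}
Fix a channel $\cE$ and a number $\lambda>\kappa_t(\cE)$. Consider triples $w=(\phi,Z,u)$, where $\phi$ is an output vector, $Z\in\mathcal Z_t$, and $u$ is a unit input vector. Put
\[
A_w=K_\phi^{1/2}ZK_\phi^{1/2},\qquad B_w=K_\phi^{1/2}\proj uK_\phi^{1/2}.
\]
For each prior $\sigma$, condition~\eqref{eq:level} fails at some $\phi$. Choose $u$ to be a top eigenvector of $K_\phi^{1/2}\sigma K_\phi^{1/2}$, and choose $Z$ close to optimal in Lemma~\ref{lem:var}. Then $\Tr\sigma(\lambda B_w-A_w)>0$.

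This inequality is open in $\sigma$, so by compactness finitely many triples suffice for all priors. By the minimax theorem, there is a probability distribution on these triples whose averages $\bar A,\bar B$ satisfy $\Tr\sigma(\lambda\bar B-\bar A)>0$ for every $\sigma$. Thus
\begin{equation}\label{eq:cert}
0\preceq\bar A\preceq\lambda\bar B,\qquad\bar B\succ0 .
\end{equation}

\noindent\textbf{Step 2: Tensoring the certificates.}
Choose such a distribution for each party, with $\lambda_i>\kappa_t(\cE_i)$. By~\eqref{eq:cert},
\begin{equation}\label{eq:certn}
\bigotimes_i\bar A_i\preceq\Bigl(\prod_i\lambda_i\Bigr)\bigotimes_i\bar B_i,\qquad\bigotimes_i\bar B_i\succ0 .
\end{equation}

\noindent\textbf{Step 3: Testing the code.}
We may assume that $\eps=\eps(\cC)$ is finite. Let $P$ be the projector onto $\cC$, and for product $\phi$ let $X=K_\phi^{1/2}PK_\phi^{1/2}$. It has the same nonzero eigenvalues as $PK_\phi P$. By~\eqref{eq:leak}, either $X=0$, or $X$ has $k$ nonzero eigenvalues within a factor $e^\eps$ of each other. In both cases $\|X\|_{1/t}\ge k^te^{-\eps}\|X\|$.

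Given triples $w_1,\dots,w_n$, apply this to $\phi=\bigotimes_i\phi_i$. Since $\bigotimes_iZ_i\in\mathcal Z_t$,
\[
k^te^{-\eps}\,\Tr\Bigl[P\bigotimes_iB_{w_i}\Bigr]\le k^te^{-\eps}\|X\|\le\|X\|_{1/t}\le\Tr\Bigl[P\bigotimes_iA_{w_i}\Bigr].
\]
Average over independent $w_i$, use~\eqref{eq:certn}, and divide by $\Tr[P\bigotimes_i\bar B_i]>0$. This gives $k^te^{-\eps}\le\prod_i\lambda_i$. Let each $\lambda_i$ decrease to $\kappa_t(\cE_i)$. \qed

\section{Proof of Theorem~\ref{thm:capacity}}\label{app:capacity}

\noindent\textbf{Part (i).}
Let $\omega=\bigotimes_i\sigma_i$ and $V=\omega^{1/2}G$, where $G$ has $k$ columns. For a product vector $\phi$,
\begin{equation}\label{eq:VKV}
V^\dg K_\phi V=(\Tr\omega K_\phi)\,G^\dg\tau G,
\end{equation}
where $\tau$ is the corresponding product posterior. If $\Tr\omega K_\phi=0$, the left side vanishes. Summing~\eqref{eq:VKV} over a product basis shows that $V^\dg V$ is a convex combination of matrices $G^\dg\tau G$.

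Every product posterior has norm at most $1/\Gamma$. Put $x=6\sqrt{(k+L)/\Gamma}\le\frac1{20}$ and $F(\tau)=G^\dg\tau G-(\Tr\tau)I$. The net of Lemma~\ref{lem:net} with $\delta=1/(4n)$ has at most $e^L$ points. By Lemma~\ref{lem:gauss}, $\|F\|\le2x$ on the whole net, except with probability at most
\[
2\exp\bigl(L+5k-9(k+L)\bigr)<0.1 .
\]
On this event, the supremum $M$ of $\|F\|$ over all product posteriors satisfies $M\le2x+M/2$. With $\eta=4x\le\frac15$, we obtain
\begin{equation}\label{eq:good}
\|G^\dg\tau G-I\|\le\eta\ \text{ for all product posteriors }\tau,\qquad\|V^\dg V-I\|\le\eta .
\end{equation}
So $V$ is injective. By Lemma~\ref{lem:norm}, its range has leakage at most $2\log\frac{1+\eta}{1-\eta}\le5\eta=120\sqrt{(k+L)/\Gamma}$.

\medskip\noindent\textbf{Part (ii).}
The lower bound is part (i) with an optimal prior. The upper bound is Theorem~\ref{thm:converse} with $t=1$. Since $L=O(n\log n)$, the same two results give leakage $e^{-\Omega(n)}$ for $R<\log\kappa$, and leakage at least $n(R-\log\kappa)$ for $R>\log\kappa$.

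\medskip\noindent\textbf{Part (iii).}
By compactness, $\kappa(\sigma)>1$ exactly when no posterior of $\sigma$ is pure. The rank of $\sigma^{1/2}K_\phi\sigma^{1/2}$ equals the rank of the compression of $K_\phi$ to the support of $\sigma$. This gives the criterion.

If $\kappa(\cE)=1$, every prior has a pure posterior, so $\kappa_t(\cE)=1$ for all $t$. Theorem~\ref{thm:converse} then gives $\eps(\cC)\ge t\log k$ for all $t\ge1$. \qed

\section{Proof of Theorem~\ref{thm:above}}\label{app:above}

Throughout, $n$ is large and $V=(\sigma^{\otimes n})^{1/2}G$, where $G$ has $k'=e^{O(n)}$ columns. We use~\eqref{eq:VKV} and two further observations.

First, the net of Lemma~\ref{lem:net} with $\delta=e^{-n^2}$ has $e^{O(n^3)}$ points. With probability at least $0.9$ we have $\|G\|^2\le10k'd^n$. In that case, passing from a product posterior to its net point changes $G^\dg\tau G$ by at most $e^{-n^2+O(n)}$ in norm. We call this net the \emph{fine net}.

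Second, if $q$ is a product of $n$ distributions on $d$ points, then $-\log q$ has variance $O(n)$ under $q$, with a constant depending only on $d$.

\subsection*{Part (i)}

Since $s_\sigma>0$, we have $\kappa(\sigma)>1$. So Theorem~\ref{thm:capacity}(i) covers $k\le n^4$. Assume that $n^4\le k\le e^{nR}$, and put
\[
x=n^{-1/8},\qquad k'=\lceil k/(1-4\sqrt x)\rceil=(1+o(1))k,\qquad\theta=1/(k\sqrt n).
\]
Split a product posterior as $\tau=\tau_++\tau_-$, where $\tau_+$ carries the eigenvalues larger than $\theta$. We have $\bfS(\tau)\ge ns_\sigma$ and $-\log\theta\le nR+\log n$. Chebyshev's inequality therefore gives $\Tr\tau_+=O(1/n)$. Hence $N=\rank\tau_+\le\Tr\tau_+/\theta=O(k/\sqrt n)$.

By Lemma~\ref{lem:gauss}, $\|G^\dg\tau_-G-(\Tr\tau_-)I\|\le2x$, except with probability $2\exp(5k'-kn^{1/4}/4)$.

Let $G_+$ be the $N\times k'$ Gaussian matrix obtained by projecting $G$ onto the range of $\tau_+$. Apply Lemma~\ref{lem:gauss} to $G_+^\dg$ and the state $I/k'$. It gives $\|G_+\|^2\le(1+2x)k'$, except with probability $2\exp(5N-k'n^{-1/4}/4)$. Consequently $\|G^\dg\tau_+G\|\le(1+2x)k'/\kappa(\sigma)^n$.

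Both failure probabilities are $\exp(-\Omega(n^{15/4}))$, so we may take a union bound over the fine net. With probability at least $0.9-o(1)$, all product posteriors satisfy
\[
(1-3x)I\preceq G^\dg\tau G\preceq(1+3x)\bigl(1+k'/\kappa(\sigma)^n\bigr)I .
\]

It remains to normalize $V$. By convexity, $V^\dg V\succeq(1-3x)I$. The variable $\Tr V^\dg V$ has mean $k'$ and variance at most $k'$, so it is at most $(1+x)k'$ with probability $1-o(1)$. Then at most $4\sqrt x\,k'$ eigenvalues of $V^\dg V$ exceed $1+\sqrt x$. So there is a $k$-dimensional subspace $\cS$ with $\cond(V_\cS^\dg V_\cS)=1+o(1)$. Lemma~\ref{lem:norm} gives the claim, and all estimates are uniform in $k$.

\subsection*{Part (ii)}

Fix $R<R_1<R_2<R'$ with $\ell=\ell_\sigma(R')<\infty$, and put $k'=\lceil e^{nR_1}\rceil$.

\medskip\noindent\textbf{Step 1: The spectrum of a product posterior.}
By Chebyshev's inequality, there is $c=c(d)$ with the following property. For a product distribution $q$ of entropy $H$, the set where $|\log q+H|\le c\sqrt n$ has mass at least $\frac12$. Hence
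\begin{equation}\label{eq:typ}
\text{at least }\tfrac12e^{H-c\sqrt n}\text{ points have }q\ge e^{-H-c\sqrt n}.
\end{equation}
Put $m=\frac12e^{nR_2-c\sqrt n}$. Let $p_1\ge p_2\ge\cdots$ be the eigenvalues of a product posterior $\tau$. We claim that some index $j\ge m$ satisfies
\begin{equation}\label{eq:spec}
\frac{1+mp_1}{jp_j}\le4e^{n\ell+2c\sqrt n}.
\end{equation}

If $\bfS(\tau)\ge nR_2$, then~\eqref{eq:typ} gives $j\ge m$ with $jp_j\ge\frac12e^{-2c\sqrt n}$. Also $mp_1\le e^{nR'}\kappa(\sigma)^{-n}\le e^{n\ell}$, and~\eqref{eq:spec} follows.

Now suppose that $\bfS(\tau)<nR_2$. A single-party posterior of rank $r$ forces $\kappa_t(\sigma)\le r^t$ for all $t$. Since $\ell$ is finite, it follows that $\log\rank\tau\ge nR'$. Consider the product distribution $q_i\propto p_i^{1/t}$. Its entropy is continuous in $t$, equals $\bfS(\tau)$ at $t=1$, and tends to $\log\rank\tau$ as $t\to\infty$. Choose $t\ge1$ for which it equals $nR_2$.

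For $j=\lceil m\rceil$, statement~\eqref{eq:typ} gives $q_j\ge e^{-nR_2-c\sqrt n}\ge e^{-nR'}$. Since $p_j=q_j^t\|\tau\|_{1/t}$,
\[
p_1/p_j\le e^{tnR'}\kappa_t(\sigma)^{-n}\le e^{n\ell}.
\]
Finally, $p_1\ge e^{-\bfS(\tau)}\ge e^{-nR_2}$, so $1+mp_1\le3e^{c\sqrt n}mp_1$. This proves~\eqref{eq:spec}.

\medskip\noindent\textbf{Step 2: Compression.}
Let $\Pi_j$ project onto the first $j$ eigenvectors of $\tau$. Apply Lemma~\ref{lem:gauss}, with $x=\frac14$ and $\theta=1/m$, to the matrices $\tau/(1+mp_1)$ and $\Pi_j/j$. Since $\tau\succeq p_j\Pi_j$,
\[
\tfrac12jp_j\,I\preceq G^\dg\tau G\preceq\tfrac32(1+mp_1)\,I,
\]
except with probability $4\exp(5k'-m/64)$. This is doubly exponentially small, so the bounds hold on the whole fine net with probability $1-o(1)$. By~\eqref{eq:spec}, $jp_j\ge e^{-O(n)}$, so the error off the net is negligible. Thus for some $G$, every $G^\dg\tau G$ is positive definite with $\log\cond(G^\dg\tau G)\le B$, where $B=n\ell+O(\sqrt n)$.

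\medskip\noindent\textbf{Step 3: Normalization.}
The convex combination $V^\dg V$ is also positive definite, with condition number at most $e^B$. Its spectrum is covered by at most $B+1$ intervals of the form $[y,ey]$. One of them contains at least $k'/(B+1)\ge e^{nR}$ eigenvalues. Let $\cS$ be the corresponding spectral subspace. Lemma~\ref{lem:norm} gives $\eps(V\cS)\le B+1$.

The upper limit in (ii) is therefore at most $\ell_\sigma(R')$. The function $\ell_\sigma$ is convex and finite near $R$, hence continuous there. Let $R'$ decrease to $R$.

\subsection*{Part (iii)}

The matching lower bound is Theorem~\ref{thm:converse}.

If $d=2$, a posterior with eigenvalue ratio $y\in[0,1]$ has $\|\tau\|_{1/t}/\|\tau\|=(1+y^{1/t})^t$. This increases with $y$ for each $t$, so a prior that is optimal for $t=1$ is optimal for all $t$.

If $\cE$ is covariant, the family $\{K_\phi\}$ is invariant under conjugation by the group. The set of priors satisfying~\eqref{eq:level} with $\lambda=\kappa_t(\cE)$ is then nonempty, closed, convex and invariant. By irreducibility, the group average of any of its elements is $I/d$. \qed

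\section{Proof of Theorem~\ref{thm:qubit}}\label{app:qubit}

\noindent\textbf{Step 1: Normal form.}
Since $\eps_0<\infty$, each $K_\phi$ is zero or positive definite. If one were zero, the qubit output would be a fixed pure state and $\eps_0$ would vanish. So $\cE^\dg$ maps nonzero positive semidefinite matrices to positive definite ones.

The operator Sinkhorn theorem~\cite{Gurvits,AS} states that for a linear map with this property there are invertible $T_1,T_2$ such that
\[
\Psi(M)=T_1^\dg\,\cE^\dg(T_2MT_2^\dg)\,T_1
\]
is unital and trace preserving. For unital $\cE$ we take $T_1=T_2=I$. Up to positive scalars, the matrices $T_1^\dg K_\phi T_1$ are exactly the images of pure states under $\Psi$.

The map $\Psi$ acts linearly on Bloch vectors. Write its largest singular value as $1-2p_0$. Then $p_0>0$ by strict positivity. Also $p_0<\frac12$, since otherwise all the $K_\phi$ would be proportional to each other, hence to $I$, and $\eps_0$ would vanish. Every image of a pure state has eigenvalues in $[p_0,1-p_0]$. The two opposite Bloch vectors along a top singular direction give outcomes $\phi_0,\phi_1$ such that, in a suitable basis,
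\begin{equation}\label{eq:bsc}
T_1^\dg K_{\phi_0}T_1\propto\diag(1-p_0,\,p_0),\qquad T_1^\dg K_{\phi_1}T_1\propto\diag(p_0,\,1-p_0).
\end{equation}

The quantity $\cond(B^{-1/2}AB^{-1/2})$ is invariant under rescaling and under simultaneous congruence of $A$ and $B$. It is also at most $\cond A\,\cond B$. Hence $\Delta=2\log\frac{1-p_0}{p_0}$, attained by the pair~\eqref{eq:bsc}. So $p_0=p$, and $\Delta=2\eps_0$ in the unital case.

The same two properties show that for every invertible prior, one of $\tau_{\phi_0},\tau_{\phi_1}$ has condition number at least $e^{\Delta/2}$. A singular prior has only pure posteriors. Thus $\kappa\le1/(1-p)$. For $\sigma\propto T_1T_1^\dg$, the posteriors have the spectra of the images of pure states under $\Psi$. This prior is therefore optimal for all $t$, and
\begin{equation}\label{eq:qvals}
\kappa=\frac1{1-p},\qquad s_\sigma=h(p),\qquad\kappa_t(\cE)=\bigl(1+e^{-\Delta/(2t)}\bigr)^t .
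\end{equation}

\noindent\textbf{Step 2: A positive semidefinite minorant of the noise.}
For $x,y\in\mathbb F_2^n$, let $W(x,y)=p^{|x+y|}(1-p)^{n-|x+y|}$, where $|\cdot|$ is the Hamming weight. Its diagonal entries equal $\kappa^{-n}$. We construct a positive semidefinite matrix $W'$ and numbers $\zeta=\zeta_n\to0$ such that
\begin{equation}\label{eq:minor}
0\le W'(x,y)\le W(x,y),\qquad\sum_yW'(x,y)\ge1-\zeta,\qquad W'(x,x)\le\zeta\kappa^{-n}.
\end{equation}
Choose $r\in(0,\frac12)$ with $2r(1-r)=p$, and let $\nu(z)=r^{|z|}(1-r)^{n-|z|}$. Then $W(x,y)=(\nu*\nu)(x+y)$. By the strict Jensen inequality,
\[
\log\kappa=-\log\bigl(r^2+(1-r)^2\bigr)<h(r).
\]
Fix $s$ strictly between these two numbers. Let $f(z)=\nu(z)$ if $\nu(z)\le e^{-ns}$, and $f(z)=0$ otherwise. Put $W'(x,y)=(f*f)(x+y)$.

This matrix is the square of a real symmetric matrix, and it is entrywise between $0$ and $W$. Its row sums equal $(\sum_zf(z))^2$, which tends to $1$ by the law of large numbers. Its diagonal entries equal $\sum_zf(z)^2\le e^{-ns}=o(\kappa^{-n})$. This proves~\eqref{eq:minor}.

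\medskip\noindent\textbf{Step 3: The sharp converse.}
Let $U$ be an isometry onto a code of dimension $k$ with finite leakage $\eps$. Put
\[
V=(T_1^{-1})^{\otimes n}U,\qquad v_y=V^\dg\ket y\in\C^k,\qquad a_y=\|v_y\|^2 .
\]
The vector $a$ is nonzero. By~\eqref{eq:bsc}, the outcome $\phi=\phi_{x_1}\otimes\cdots\otimes\phi_{x_n}$ has $U^\dg K_\phi U$ proportional to
\[
A_x=\sum_yW(x,y)\proj{v_y}.
\]
So $\|A_x\|\le e^\eps\Tr A_x/k$. Evaluate $A_x$ on $v_x$ and sum over $x$:
\begin{equation}\label{eq:up}
\sum_{x,y}W(x,y)\,|\braket{v_x|v_y}|^2\le\frac{e^\eps}k\,\langle a,Wa\rangle .
\end{equation}

The matrix with entries $|\braket{v_x|v_y}|^2-a_xa_y/k$ is the Gram matrix of the operators $\proj{v_x}-a_xI/k$. It is positive semidefinite, so its trace inner product with $W'$ is nonnegative. In the remaining sum, with weights $W-W'\ge0$, keep only the diagonal terms. The left side of~\eqref{eq:up} is thus at least
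\[
\frac{\langle a,W'a\rangle}k+\frac{1-\zeta}{\kappa^n}\|a\|^2\ \ge\ \frac{\langle a,Wa\rangle-\zeta\|a\|^2}k+\frac{1-\zeta}{\kappa^n}\|a\|^2 .
\]
Here $\|W-W'\|\le\zeta$, because $W-W'$ is symmetric with nonnegative entries and row sums at most $\zeta$. Combine this with~\eqref{eq:up} and $\langle a,Wa\rangle\le\|a\|^2$. We get $e^\eps-1\ge(1-\zeta)k/\kappa^n-\zeta$, that is,
\[
e^\eps\ge(1-\zeta)\,(1+k/\kappa^n).
\]
Theorem~\ref{thm:above}(i) and~\eqref{eq:qvals} give the matching upper bound. Since $\log\kappa<h(p)$, the range $k=\Theta(\kappa^n)$ is covered, and the limit of $D_n(\eps)/\kappa^n$ follows. This proves (i).

\medskip\noindent\textbf{Step 4: The curve.}
The case $R=0$ is trivial, so let $0<R<\log2$ and $q=h^{-1}(R)$. By Theorem~\ref{thm:above}(iii), it suffices to evaluate $\ell_\sigma(R)$. By~\eqref{eq:qvals} and the Gibbs variational principle,
\[
\log\kappa_t(\cE)=\max_{0\le y\le1}\bigl(t\,h(y)-y\Delta/2\bigr).
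\]
Use this formula for all $t>0$. The function $tR-\log\kappa_t(\cE)$ is concave in $t$ and at most $q\Delta/2$. It attains that value at $t=(\Delta/2)/\log\frac{1-q}q$, which is at least $1$ exactly when $q\ge p$. If $q<p$, concavity puts the maximum over $t\ge1$ at $t=1$. These are the cases in (ii). \qed

\section{Proof of Theorem~\ref{thm:utility}}\label{app:utility}

\noindent\textbf{Step 1: Privacy.}
Choose $\gamma\ge0$ with
\[
R<\log\kappa(\sigma)+\gamma,\qquad R<I_c-\gamma .
\]
The first hypothesis in (i) allows $\gamma=0$, and the second allows some $\gamma\ge0$. Add an extra party $\sF$ of dimension $g=\lceil e^{n\gamma}\rceil$, whose mechanism discards its input. Its prior $I/g$ has $\kappa(I/g)=g$. A code for the $n+1$ parties defines an encoder for the original $n$, and this encoder is an isometry if $\gamma=0$.

Let $k=\lceil e^{nR}\rceil$, $\omega=\sigma^{\otimes n}\otimes I/g$ and $V=\omega^{1/2}G$. By Appendix~\ref{app:capacity}, with probability at least $0.9$ the bounds~\eqref{eq:good} hold with $\eta=e^{-\Omega(n)}$. The isometry $U=V(V^\dg V)^{-1/2}$ then has leakage at most $5\eta$, and $\|U-V\|\le\eta$.

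\medskip\noindent\textbf{Step 2: Decoding.}
Let $J$ be the product Stinespring isometry of the $n+1$ mechanisms, with output $\sB$ and environment $\sE'=\sE\sF$. Let $S_B$ and $S_E$ be the entropies of $\cE(\sigma)$ and $\cE^c(\sigma)$. Fix $\delta>0$ with $R+\gamma+2\delta<I_c$.

Let $\Pi=\Pi_\sB\otimes\Pi_\sE\otimes I_\sF$, where the first two factors are the $\delta$-typical projectors of $\cE(\sigma)^{\otimes n}$ and $\cE^c(\sigma)^{\otimes n}$. Put $\Sigma=\Pi J\omega J^\dg\Pi$. The standard typicality bounds~\cite{Wilde} give
\[
\Tr\Sigma\ge1-e^{-\Omega(n)},\qquad\Tr\Sigma_\sB^2\le e^{-n(S_B-\delta)},\qquad\rank\Pi_\sE\le e^{n(S_E+\delta)} .
\]
The columns $w_1,\dots,w_k$ of $\Pi JV$ are independent complex Gaussian vectors with covariance $\Sigma$. Wick's formula gives, for all $i$ and $j$,
\[
\mathbb E\,\bigl\|\Tr_\sB\ket{w_i}\!\bra{w_j}-\delta_{ij}\Sigma_{\sE'}\bigr\|_2^2=\Tr\Sigma_\sB^2 .
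\]
Let $\Phi$ be the maximally entangled state of the data and a reference $\sR$, and put $\Omega=(I\otimes\Pi JV)\Phi=k^{-1/2}\sum_i\ket i\ket{w_i}$. By the Cauchy--Schwarz inequality, its marginal satisfies
\[
\mathbb E\,\Bigl\|\Omega_{\sR\sE'}-\frac Ik\otimes\Sigma_{\sE'}\Bigr\|_1\le\bigl(kg\,\rank\Pi_\sE\,\Tr\Sigma_\sB^2\bigr)^{1/2}=e^{-\Omega(n)} .
\]
Moreover, $\mathbb E\|\Omega-(I\otimes JV)\Phi\|^2=1-\Tr\Sigma$.

By Markov's inequality, some $G$ satisfies the conclusions of Step 1 and makes both of these deviations exponentially small. For this $G$, the $\sR\sE'$ marginal of the true state $(I\otimes JU)\Phi$ is exponentially close to $(I/k)\otimes\Sigma_{\sE'}/\Tr\Sigma$. Uhlmann's theorem gives a decoder on $\sB$ with exponentially small error. This proves (i).

\medskip\noindent\textbf{Step 3: The lower bound in (ii).}
Assume $Q>0$. Apply (i) to $\cE^{\otimes m}$, treating $m$ parties as one and giving fixed inputs to any leftover parties. Grouping only strengthens the adversary. Since $\kappa\ge1$, formula~\eqref{eq:LSD} shows that every rate below $Q/2$ is achievable with exponentially small leakage.

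Next take any protocol of dimension $k$ with vanishing error. Before encoding, replace the data by $I/k$ with probability $1/n$. This adds at most $1/n$ to the error. It changes $A=\cN^\dg(K_\phi)$ into $(1-\frac1n)A+\frac{\Tr A}{nk}I$, whose condition number is at most $nk$. So every rate $R<Q$ is achievable with leakage $nR+o(n)$.

Use the second protocol on a fraction $\theta=\min\{1,\ell/Q\}$ of the parties and the first on the others. By~\eqref{eq:leak}, the total leakage is at most $n\theta Q+o(n)\le n\ell+o(n)$. The rate approaches $\theta Q+(1-\theta)Q/2=\min\{Q,(Q+\ell)/2\}$.

\medskip\noindent\textbf{Step 4: The converse for Hadamard channels.}
An entanglement-breaking channel has Kraus operators of rank one. So, after an isometric embedding of its output, a Hadamard channel has a Stinespring isometry
\[
\ket\psi\mapsto\sum_x\braket{u_x|\psi}\,\ket x_\sB\ket{e_x}_\sE ,
\]
with orthonormal $\ket x$ and unit vectors $e_x$. The same formula holds for $n$ parties, with $x$ a string. Reading $x$ is a local measurement.

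Consider a protocol of dimension $k$ with finite leakage $\eps$ and error $\delta$. Dilate its encoder with an environment $\sF$, and send half of $\Phi$. The resulting state of $\sR\sB\sE\sF$ is pure.

Given the outcome $x$, the system $\sE$ is in the state $e_x$, and $\sR\sF$ is in a pure state. The marginal on $\sR$ is proportional to the transpose of $\cN^\dg(\proj{u_x})$, which has condition number at most $e^\eps$. Hence the conditional state $\rho_x$ of $\sF$ has entropy at least $\log k-\eps$.

The marginal on $\sE\sF$ is $\sum_x\Pr[x]\,\proj{e_x}\otimes\rho_x$. Concavity of the conditional entropy gives $\bfS(\sF|\sE)\ge\log k-\eps$. Together with~\eqref{eq:LSD}, this yields
\[
\bfS(\sB)-\bfS(\sR\sB)=\bfS(\sB)-\bfS(\sE)-\bfS(\sF|\sE)\le nQ-\log k+\eps .
\]
By data processing and the quantum Fano inequality~\cite{BNS}, the left side is at least $(1-4\delta)\log k-2\log2$. Thus
\[
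(2-4\delta)\log k\le nQ+\eps+2\log2 .
\]
It follows that $Q(\cE,\ell)\le(Q+\ell)/2$. The bound $Q(\cE,\ell)\le Q$ holds by definition. \qed

\section{Proof of Proposition~\ref{prop:ent}}\label{app:ent}

Fix a unit product vector $\phi$, and take a product basis in which $\phi$ is the all-zero string. The operator $K_\phi$ is diagonal in this basis, with eigenvalue $(1-p)^ne^{-\eps_0w}$ on the strings of weight $w$. In particular,
\[
\bra\psi K_\phi\ket\psi\ge(1-p)^n|\braket{\phi|\psi}|^2 .
\]
For $w\le n/2$, at most $e^{nh(w/n)}$ strings have weight at most $w$. So fewer than $e^{nR}$ strings have weight below $nh^{-1}(R)$, and some unit vector $\psi'\in\cC$ is orthogonal to all of them. It satisfies
\[
\bra{\psi'}K_\phi\ket{\psi'}\le(1-p)^ne^{-n\eps_0h^{-1}(R)} .
\]
The ratio of the two expectations is at most $e^{\eps(\cC)}$, which proves the claim. \qed

\end{document}
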